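# Network Growth and Size-Independent Stability of LMS-Based Distributed Adaptive Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the consensus filter built on the standard least mean squares (LMS) algorithm has a stabilizing gain that does not depend on the number of sensors. The regressors are linear filters of $\phi$-mixing innovations whose joint tails obey a product bound with a regular, finite-variance majorant. Assuming limited dependence between sensors and a local cooperative information condition, we give an integral test that compares the volume growth of the graphs with the tails and memory of the signals. When it holds, one gain makes all the networks almost surely exponentially stable at a common rate. The graphs may be directed and time-varying. We also prove a converse, matching up to a logarithmic factor. It concerns scalar regressors obtained from i.i.d. symmetric unimodal innovations by a regularly decaying filter, on undirected graphs with weights bounded below. In this model, with tail index $\alpha>2$ and filter coefficients of order $j^{-\beta}$, the $d$-dimensional grids admit a common gain if and only if $d<\alpha\beta-1$. With geometric coefficients, grids of any fixed dimension admit one, while every given gain is almost surely unstable on all sufficiently large bounded-degree expanders.

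**Keywords:** Least mean squares, distributed adaptive filters, almost sure stability, volume growth, heavy tails, stochastic averaging

## 1. INTRODUCTION

### A. Motivation

Distributed adaptive filters are meant for large networks. A designer would like to choose the adaptation gain once, from the statistics of the signals, and then add sensors freely. This paper studies when that is possible for the consensus filter based on the standard, unnormalized LMS algorithm.

To our knowledge, the existing theory for correlated unbounded regressors treats one network at a time. Guo et al. (1997) proved $L_p$-exponential stability of a single LMS filter for linear processes with Gaussian-type tails. Xie and Guo (2017) extended this to consensus filters under a stochastic cooperative information (SCI) condition. Their proof applies Hölder's inequality across all sensors, so the guaranteed gain deteriorates as the network grows. Xie and Guo (2018) added changing topologies and the necessity of the information condition. Solo (2015) and Piggott and Solo (2015) also analyze a given network. For a single recursion, Durmus et al. (2021) obtain moment stability under a Markov drift condition. Li and Wu (2026) show that finite variance suffices for pathwise stability, even when the error has no moments. Tu and Sayed (2012) showed, for temporally white regressors, that consensus can destabilize stable sensors at a given gain.

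We show that network size can be a real obstruction. One large innovation makes a sensor amplify its error for a while. A single filter meets such bursts too rarely to be harmed. In a network, however, the error spreads to every sensor within reach and can pass from one burst to the next. Stability therefore depends on how fast the number of sensors within $r$ hops grows with $r$. Under the conditions of Section 3 we prove the following.

- An integral test on growth, tails and memory yields a gain range and a decay rate independent of size (Theorem 1), and uniform tracking bounds (Theorem 5).
- For sufficiently light bursts no restriction on growth is needed (Theorem 2).
- In a scalar i.i.d. model, slightly faster growth than the test allows makes every fixed gain almost surely unstable on large networks (Theorem 3). This gives an exact critical dimension for grids (Corollary 4).

Several tools are borrowed. The random walk representation below is a matrix version of the Feynman–Kac formula used for the parabolic Anderson model, see Erhard et al. (2014). The path counting, and the Borel–Cantelli mechanism behind the converse, come from greedy lattice animals (Cox et al. (1993)). The decomposition into level sets and the form of the test follow Martin (2002). Those works concern scalar weights on $\mathbb Z^d$, and different paths cannot cancel. Here the weights are signed matrices, contraction may arise only through cooperation, and cancellation must be excluded. We exclude it through leading coefficients of polynomials, in the spirit of Herman (1983).

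Section 2 describes the filter, and Section 3 lists the definitions and conditions. The results are stated in Section 4 and proved in Section 5. Section 6 discusses what remains open.

### B. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$. The notation $f\asymp g$ means that $f/g$ stays between two positive constants for large arguments. A sequence is $\phi$-mixing with rate $\phi(s)\downarrow0$ if $|P(E_2|E_1)-P(E_2)|\le\phi(s)$ whenever $E_1$ is determined by its terms up to some time $t$ and $E_2$ by its terms from time $t+s$ on.

*Graph theory.* A network consists of sensors $1,\dots,n$ and deterministic row-stochastic matrices $\mathcal A_k$, $k\ge0$. A hop from $i$ to $l$ is allowed if $\mathcal A_k(i,l)>0$ for some $k$. The ball $\mathcal N(i,r)$ is the set of sensors reachable from $i$ in at most $r$ hops. A *$w$-network* is a connected network with a constant symmetric matrix $\mathcal A$ whose nonzero off-diagonal entries are at least $w>0$.

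## 2. PROBLEM FORMULATION

Sensor $i$ observes
$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \theta_{k+1}=\theta_k+\omega_{k+1},\tag{1}$$
where $\varphi_k^i,\theta_k\in\mathbb R^m$. With a gain $\mu>0$ and a fixed $\nu\in(0,1]$, it runs
$$\hat\theta_{k+1}^i=\hat\theta_k^i+\mu\Big\{\varphi_k^i\big[y_k^i-(\varphi_k^i)^T\hat\theta_k^i\big]-\nu\sum_l\mathcal A_k(i,l)(\hat\theta_k^i-\hat\theta_k^l)\Big\}.\tag{2}$$
Put
$$F_k^i=\varphi_k^i(\varphi_k^i)^T,\qquad F_k=\mathrm{diag}\{F_k^1,\dots,F_k^n\},\qquad G_k=F_k+\nu(I-\mathcal A_k)\otimes I_m .$$
Let $\Psi(k,j)=(I-\mu G_{k-1})\cdots(I-\mu G_j)$, with $m\times m$ blocks $\Psi_{il}(k,j)$. The errors $\tilde\theta_k^i=\hat\theta_k^i-\theta_k$ satisfy
$$\tilde\theta_k^i=\sum_l\Psi_{il}(k,0)\tilde\theta_0^l+\sum_{j<k}\sum_l\Psi_{il}(k,j+1)\big(\mu\varphi_j^lv_j^l-\omega_{j+1}\big).\tag{3}$$
We measure the influence of the whole network on sensor $i$ by
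$$\psi_i(k,j)=\sum_l\|\Psi_{il}(k,j)\|.$$
Note that $\|\Psi(k,j)\|\le\sum_i\psi_i(k,j)$.

## 3. DEFINITIONS AND CONDITIONS

### 3.1 Definitions

A *family* is a collection of networks, each with its regressors, that share $m$ and $\nu$.

**Definition 1.** A family is *scalable* if there are $\mu^*,c>0$ with the following two properties.

(i) For every member and every $\mu\in(0,\mu^*]$,
$$\limsup_{k\to\infty}k^{-1}\log\|\Psi(k,0)\|\le-c\mu\quad\text{a.s.}$$

(ii) For every $\epsilon>0$ there is $M$ such that, for every member, every $\mu\in(0,\mu^*]$ and all $i,k$,
$$P\big(\psi_i(k,j)\le Me^{-c\mu(k-j)}\text{ for all }0\le j\le k\big)\ge1-\epsilon .$$

**Definition 2.** The *burst function* of a nonnegative sequence $\{a_j\}$ with $\sum_ja_j=1$ is
$$B(z)=2\sum_j\log(1+a_jz),\qquad z\ge0 .$$
For a random variable $Z\ge0$, set
$$p^*=\sup\{p\ge0:\ \mathbb Ee^{pB(cZ)}<\infty\text{ for some }c>0\}.$$

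**Definition 3.** A *growth function* is a continuous $V:[1,\infty)\to[1,\infty)$ such that $\log V$ is concave and $V(r)/r$ is nondecreasing. We denote by $\ell(q)$ the solution $r$ of $rV(r)=1/q$, with $\ell(0)=\infty$ and $\ell(q)=1$ for $q>1/V(1)$.

*Remark 1.* The function $B$ is increasing and concave, with $B(0)=0$ and $B'\le2$. It measures the logarithmic amplification caused by one innovation of size $z$. An event of probability $q$ per sensor and time unit is typically found within $\ell(q)$ hops and $\ell(q)$ time units. Examples of growth functions are $Cr^d$ and $r\exp(Cr^g)$, where $C,d\ge1$ and $0<g\le1$.

### 3.2 Conditions

The constants, the sequence $\{a_j\}$, the mixing rate, $Z$ and $V$ below are common to the whole family.

**Condition 1 (Signals).** The regressors have the form
$$\varphi_k^i=\sum_{j\in\mathbb Z}A^i(k,j)\varepsilon^i_{k-j}+\xi_k^i,\qquad\|A^i(k,j)\|\le a_j,\quad\sum_ja_j=1,\quad\|\xi_k^i\|\le\bar\xi,$$
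with deterministic $A^i(k,j)$ and $\xi_k^i$. Each sequence $\{\varepsilon_t^i\}_t$ is $\phi$-mixing. There is $Z\ge0$ with $\mathbb EZ^2<\infty$ such that, for distinct times $t_u$ and all $z_u\ge0$,
$$P\big(\|\varepsilon^i_{t_1}\|>z_1,\dots,\|\varepsilon^i_{t_s}\|>z_s\big)\le\prod_{u=1}^sP(Z>z_u).\tag{4}$$

*Remark 2.* The requirement $\sum_j a_j=1$ only fixes the scale of the innovations. Inequality (4) holds for independent innovations dominated by $Z$. By Markov's inequality it also follows from the assumption $\mathbb E\exp(c\sum_{u\le s}\|\varepsilon^i_{t_u}\|^2)\le Me^{Ks}$ of Xie and Guo (2017). In that case $Z$ has a Gaussian tail and $p^*=\infty$.

**Condition 2 (Spatial dependence).** The sensors can be divided into $\chi$ groups so that, within each group, the innovation sequences are mutually independent.

**Condition 3 (Local SCI condition).** There are integers $h,\rho\ge1$ and $\delta\in(0,1]$ such that, with
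$$\mathcal C_t=\frac12I+\frac1{2h}\sum_{k=t}^{t+h-1}\mathcal A_k,\qquad R_t^l=\frac1h\sum_{k=t}^{t+h-1}\mathbb EF_k^l,$$
we have, for all $i$ and all $t_0,\dots,t_\rho\ge0$,
$$\sum_l(\mathcal C_{t_\rho}\cdots\mathcal C_{t_1})(i,l)\,R^l_{t_0}\ge\delta I_m.\tag{5}$$

*Remark 3.* On a single connected undirected graph, (5) is equivalent to the SCI condition. On $w$-networks it holds if the sensors in each ball of radius $\rho$ are jointly exciting, uniformly over the balls. No sensor has to be exciting by itself. Condition 2 allows finite-range dependence on graphs of bounded degree.

**Condition 4 (Volume growth).** There is a growth function $V$ with $|\mathcal N(i,r)|\le V(r)$ for all $i$ and $r\ge1$.

The converse concerns the following special case of Conditions 1–3, in which $\chi=1$.

**Condition 5 (Scalar i.i.d. model).** Here $m=1$ and $\varphi_k^i=\sum_{j\ge0}a_j\varepsilon^i_{k-j}$. The $a_j$ are nonincreasing, sum to one, and satisfy $\sum_{j\ge J}a_j\le C_a(J+1)a_J$ for all $J\ge0$. The $\varepsilon_t^i$ are i.i.d. over sensors and time. They have finite variance and a bounded even density that is nonincreasing on $[0,\infty)$. We take $Z=|\varepsilon_0^1|$.

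Under Condition 5 with constant $\mathcal A$, the matrices $I-\mu G_k$ are stationary and ergodic, and $\mathbb E\log^+\|I-\mu G_k\|<\infty$. By Furstenberg and Kesten (1960), $k^{-1}\log\|\Psi(k,0)\|$ then converges almost surely to the constant
$$\lambda=\lim_{k\to\infty}k^{-1}\mathbb E\log\|\Psi(k,0)\|.$$

## 4. THE MAIN RESULTS

**Theorem 1.** Let a family satisfy Conditions 1–4, and let $z^2P(Z>z)$ be nonincreasing for large $z$. The family is scalable if
$$\int_0^\infty\frac{dx}{\ell\big(P(B(Z)>x)\big)}<\infty.\tag{6}$$

**Theorem 2.** A family that satisfies Conditions 1–3 with $p^*>\chi$ is scalable. Moreover, for $1\le p<p^*/\chi$ there are $\mu^*,M,c>0$, common to the family, such that
$$\|\psi_i(k,j)\|_{L_p}\le Me^{-c\mu(k-j)}\qquad\text{for all } i,\quad 0\le j\le k,\quad0<\mu\le\mu^*.$$

*Remark 4.* Taking a single network and $\chi=n$ recovers Theorem 1 of Xie and Guo (2017) for each fixed $\nu$.

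**Theorem 3.** Assume Condition 5, and fix any $\mu>0$.

(a) For all $w,\lambda_0>0$ there is a constant $C$ with the following property. Every $w$-network that contains a sensor $o$ with
$$\sum_{r\ge0}|\mathcal N(o,r)|\;P\big(B(Z)\ge C(r+1)\big)\ge1\tag{7}$$
has $\lambda\ge\lambda_0$.

(b) If $p^*<1$, the exponents $\lambda$ of the complete graphs with weights $1/n$ are unbounded above.

*Remark 5.* Write $B=B(Z)$ and $\mathcal V(r)=rV(\max\{r,1\})$. By Markov's inequality, (6) holds if
$$\mathbb E\,\mathcal V\big(B\log^2(e+B)\big)<\infty .$$
Conversely, suppose that a sequence of $w$-networks has sensors $o_n$ with $\liminf_n|\mathcal N(o_n,r)|\ge c'V(c'r)$ for all large $r$. Under Condition 5, scalability then forces $\mathbb E\,\mathcal V(cB)<\infty$ for some $c>0$, by Theorem 3(a). The two conditions thus differ by a logarithmic factor in the argument.

We say that a sequence of $w$-networks has *growth exponent* $g\in(0,1]$ if two bounds hold with some $c,C>0$. First, $\log|\mathcal N(i,r)|\le Cr^g$ for all balls with $r\ge1$. Second, for each $r\ge1$, all but finitely many members contain a ball with $\log|\mathcal N(o,r)|\ge cr^g$. Bounded-degree expanders have $g=1$. A sequence is *divergent* if $\lambda\to\infty$ along it for every $\mu>0$. By $d$-dimensional grids we mean $w$-networks on $\{1,\dots,L\}^d$, $L\ge2$, with nearest-neighbor edges.

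**Corollary 4.** Assume Condition 5, and let $\alpha>2$, $\beta>1$, $b>0$ and $0<\varrho<1$. Then the following classification holds.

| Tail of $Z$ | Filter | Scalable | Divergent |
|---|---|---|---|
| $P(Z>z)\asymp z^{-\alpha}$ | $a_j\asymp j^{-\beta}$ | grids with $d<\alpha\beta-1$ | grids with $d\ge\alpha\beta-1$ |
| $P(Z>z)\asymp z^{-\alpha}$ | $a_j\asymp\varrho^j$ | grids with any fixed $d$; $g<1/2$ | $g>1/2$ |
| $-\log P(Z>z)\asymp z^b$, $b\beta<1$ | $a_j\asymp j^{-\beta}$ | $g<b\beta$ | $g>b\beta$ |

If $b\beta\ge1$ in the last row, the family of all networks is scalable. Suppose finally that $P(Z>z)\asymp z^{-\alpha}$ and that exactly $J_0$ coefficients are nonzero. Then the family of all networks is scalable when $\alpha>2J_0$, and it is not when $\alpha<2J_0$.

**Proof.** We have $B(z)\asymp z^{1/\beta}$ for power coefficients and $B(z)\asymp\log^2z$ for geometric ones. The three rows therefore give, respectively,
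$$P(B(Z)>x)\asymp x^{-\alpha\beta},\qquad-\log P(B(Z)>x)\asymp x^{1/2},\qquad-\log P(B(Z)>x)\asymp x^{b\beta}.$$
Also $\ell(q)\asymp q^{-1/(d+1)}$ on grids and $\ell(q)\asymp(\log(1/q))^{1/g}$ for growth exponent $g$, as $q\to0$.

In the scalable cases, (6) follows by substitution. To meet the monotonicity assumption, replace the tail of $Z$ by its majorant $\min\{1,Cz^{-\alpha}\}$ or $\min\{1,Ce^{-cz^b}\}$. In the divergent cases, for every $C$, the sum in (7) tends to infinity along the sequence for suitable sensors $o$.

The remaining claims follow from Theorems 2 and 3(b). Indeed, $p^*=\infty$ if $b\beta\ge1$, and $p^*=\alpha/(2J_0)$ for the finite filter. ∎

*Remark 6.* Each individual network in Corollary 4 is stable for small enough gains, by Theorem 1 with $V(r)=nr$. The divergence is thus caused by size and connectivity. For example, Student $t_3$ innovations with $\beta=1.2$ are safe on planar grids but not on cubic ones. An AR(1) input with positive coefficient and Student innovations is divergent on expanders, however many degrees of freedom it has.

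**Theorem 5.** Assume the hypotheses of Theorem 1, or those of Theorem 2 with $p^*>2\chi$. Let $\sigma$, $\gamma$ and $e_0$ bound the $L_2$ norms of all $\varphi_k^iv_k^i$, $\omega_k$ and $\tilde\theta_0^i$, respectively. There are $\mu^*,c>0$, and for each $\epsilon>0$ a constant $M$, such that for every member, all $i,k$ and $0<\mu\le\mu^*$,
$$P\Big(\|\tilde\theta_k^i\|>M\big[e^{-c\mu k}e_0+\sigma+\gamma/\mu\big]\Big)\le\epsilon .$$
If $(v_k^1,\dots,v_k^n,\omega_{k+1})$ is a martingale difference sequence conditionally on all the regressors, then $\sigma+\gamma/\mu$ may be replaced by $\sqrt\mu\,\sigma+\gamma/\sqrt\mu$.

## 5. PROOFS OF THE THEOREMS

In Subsections 5.1–5.3, constants never depend on the member of the family.

### 5.1 Averaging along a random walk

Let $\mu\le1/(2h)$, $\kappa=\mu\nu$ and $\mu'=\mu/(1-\kappa)\in[\mu,2\mu]$. Then
$$I-\mu G_t=(1-\kappa)(I-\mu'F_t)+\kappa(\mathcal A_t\otimes I_m).$$
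Run a walk backward in time from $X_k=i$, independently of the signals. At each time $t=k-1,\dots,j$ it does one of two things.

- With probability $1-\kappa$ it *stays*: $X_t=X_{t+1}$ and $D_t=I-\mu'F_t^{X_t}$.
- With probability $\kappa$ it *hops*: $X_t$ has law $\mathcal A_t(X_{t+1},\cdot)$ and $D_t=I$.

Write $E^w$ for expectation over the walk, and put $\Pi=D_{k-1}\cdots D_j$. Expanding the matrix product gives
$$\Psi_{il}(k,j)=E^w[\Pi\,1\{X_j=l\}],\qquad\psi_i(k,j)^p\le Q_{i,p}(k,j):=E^w\|\Pi\|^p\quad(p\ge1).\tag{8}$$
Let $\tau=\mu(k-j)$. The number $H$ of hops is binomial, so
$$E^we^{\eta H}\le\exp\{\tau(e^\eta-1)\},\qquad\eta>0.\tag{9}$$

For sensors $l$ in one group and nondecreasing left-continuous functions $f_{l,t}\ge1$, we have
$$\mathbb E\prod_{l,t}f_{l,t}(\|\varepsilon_t^l\|)\le\prod_{l,t}\mathbb Ef_{l,t}(Z).\tag{10}$$
For finite products this follows from (4) and independence, on writing $f(x)=f(0)+\int1\{x>z\}\,df(z)$. Monotone convergence gives the general case.

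*Truncation.* Put $\Lambda=(\bar\xi+\|Z\|_{L_2})^2$ and $\delta_0=\sqrt{\delta/128}$. Define
$$\hat\varphi_k^i=\xi_k^i+\sum_{|u|\le J}A^i(k,u)\varepsilon^i_{k-u}1\{\|\varepsilon^i_{k-u}\|\le K\},\qquad\hat F_k^i=\hat\varphi_k^i(\hat\varphi_k^i)^T .$$
Both $\varphi_k^i$ and $\hat\varphi_k^i$ have $L_2$ norm at most $\sqrt\Lambda$. Their $L_2$ distance is at most $\|Z1\{Z>K\}\|_{L_2}+K\sum_{|u|>J}a_u$. We can therefore fix $K$, and then $J$, so that
$$4(\rho+1)\mathbb E[Z^2;Z>K]\le\delta_0^2,\qquad K\sum_{|u|>J}a_u\le\delta_0,\qquad\|\mathbb E\hat F_k^i-\mathbb EF_k^i\|\le\delta/8.\tag{11}$$

Let $s_0\in(0,1/8]$, to be chosen later, and assume $\sqrt\mu\max\{K,\bar\xi\}\le s_0$. The responses to medium and large innovations are
$$\bar s_k^i=\sqrt\mu\sum_ua_u\|\varepsilon^i_{k-u}\|\,1\{K<\|\varepsilon^i_{k-u}\|\le s_0/\sqrt\mu\},$$
$$s_k^i=\sqrt\mu\sum_ua_u\|\varepsilon^i_{k-u}\|\,1\{\|\varepsilon^i_{k-u}\|>s_0/\sqrt\mu\}.$$
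Omitting indices, we have
$$\sqrt\mu\|\varphi\|\le\tfrac14+s,\qquad\sqrt\mu\|\varphi\|\le\sqrt\mu(\bar\xi+K)+\bar s+s,\qquad\sqrt\mu\|\varphi-\hat\varphi\|\le\sqrt\mu\,\delta_0+\bar s+s.\tag{12}$$
The first inequality gives $\|I-\mu'\varphi\varphi^T\|\le\max\{1,\mu'\|\varphi\|^2\}\le(1+2s)^2$. Hence
$$\|\Pi\|\le e^W,\qquad W=2\sum_{t=j}^{k-1}\log(1+2s_t^{X_t}).\tag{13}$$

*Cells.* Let $N=h\lfloor1/(\mu h)\rfloor$, so that $1/2\le\mu N\le1$. Divide the time axis into consecutive *blocks*, each made of $\rho+1$ *segments* of length $N$. A *cell* is a pair consisting of a sensor $i$ and a block. It is *bad* if
$$\sum_{k\in\text{block}}(\bar s_k^i)^2>\delta_0^2\qquad\text{or}\qquad\Big\|\frac1N\sum_{k\in\text{earliest segment}}(\hat F_k^i-\mathbb E\hat F_k^i)\Big\|>\frac\delta8 .$$
Let $\Gamma$ be the number of distinct bad cells met by the points $(X_t,t)$, $j\le t<k$.

**Lemma 6.** For every $\pi\in(0,1)$ one can choose $s_0$ such that, for all small $\mu$ and every finite set $S$ of cells,
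$$P(\text{all cells of }S\text{ are bad})\le\pi^{|S|}.$$

**Proof.** Suppose first that all sensors of $S$ lie in one group. By Jensen's inequality, the sum of $(\bar s_k^i)^2$ over the cells of $S$ is at most
$$\Sigma=\sum_{l,t}c_{l,t}\min\{\mu\|\varepsilon_t^l\|^2,s_0^2\}\,1\{\|\varepsilon_t^l\|>K\},$$
where $0\le c_{l,t}\le1$ and $\sum c_{l,t}=(\rho+1)N|S|$. Using (10), (11) and $e^x\le1+2x$ on $[0,1]$, we get
$$\mathbb Ee^{\Sigma/s_0^2}\le\exp\{\delta_0^2|S|/(2s_0^2)\}.$$
So all cells are bad for the first reason with probability at most $\exp\{-\delta_0^2|S|/(2s_0^2)\}$.

The entries of $\hat F_k^i$ are uniformly bounded, and their covariances at lag $t>2J$ are $O(\phi(t-2J))$. By Chebyshev's inequality, one cell is bad for the second reason with probability at most some $\pi_N\to0$. At a given sensor, these events depend on innovations in intervals separated by at least $N-2J$. So all cells are bad for the second reason with probability at most $(\pi_N+\phi(N-2J))^{|S|}$.

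Both bounds are at most $\pi_1^{|S|}$, for any prescribed $\pi_1\in(0,1)$, if $s_0$ and then $\mu$ are small. A general set $S$ of bad cells contains at least $|S|/(2\chi)$ cells that lie in one group and are bad for the same reason. A union bound gives $(4\pi_1^{1/(2\chi)})^{|S|}$, which proves the lemma. ∎

The next lemma holds for each realization of the signals.

**Lemma 7.** For $1\le p<p'$ there are $C_1,c_1>0$, independent of $s_0$ and $\mu$, such that
$$Q_{i,p}(k,j)\le C_1e^{-c_1\tau}E^we^{\Gamma+p'W}.$$

**Proof.** Follow a vector as it is multiplied successively by $D_{k-1},D_{k-2},\dots$. Consider a block contained in $[j,k)$. Condition on the walk up to its entry into this block. If the current vector is nonzero, normalize it to a unit vector $u$.

Call the passage through the block *favorable* if three things happen:

- the walk hops at most once in each of the first $\rho$ segments that it traverses;
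- it does not hop in the last one, which is the earliest in time;
- at the sensor $l$ where it spends that last segment, the segment average of $u^T(\mathbb EF_t^l)u$ is at least $\delta/2$.

We have $(1-\kappa)^N\ge1/4$ and $\kappa N\ge\nu/2$. The transition kernel of a segment, restricted to at most one hop, is
$$(1-\kappa)^NI+\kappa(1-\kappa)^{N-1}\sum_t\mathcal A_t .$$
Entrywise, this is at least $\nu/4$ times an average of matrices $\mathcal C_t$. Inequality (5) is preserved by such averages, and $u^T(\mathbb EF_t^l)u\le\Lambda$. A favorable passage therefore has conditional probability at least
$$\pi_0=(\nu/4)^\rho\,\delta/(8\Lambda).$$

Suppose that the passage is favorable, meets no bad cell, and has $\sum_ts_t^{X_t}\le\delta_0$. Put $z_t=\sqrt{\mu'}\varphi_t^{X_t}$ at stays and $z_t=0$ at hops. At most $\rho+1$ cells are met, so (12) gives $\|z_t\|\le1$ and
$$\sum_t\|z_t\|^2\le E_0:=6\big[(\rho+1)(\bar\xi+K)^2+(\rho+2)\delta_0^2\big].$$
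On the last segment, (11) gives
$$\mu\sum_t(u^T\hat\varphi_t^l)^2\ge\tfrac12\big(\tfrac\delta2-\tfrac\delta8-\tfrac\delta8\big)=(4\delta_0)^2 .$$
By the third inequality in (12) and the triangle inequality, $\sum_t(z_t^Tu)^2\ge\delta_0^2$.

We now use the usual dissipation estimate. Let $u_t$ be the vector just before multiplication by $D_t=I-z_tz_t^T$, and put $\Delta^2=\sum_t(z_t^Tu_t)^2$. The squared norm decreases by at least $\Delta^2$ over the block, and $\|u_t-u\|\le\sqrt{E_0}\,\Delta$. Thus
$$\delta_0\le\Big(\sum_t(z_t^Tu)^2\Big)^{1/2}\le(1+E_0)\Delta .$$
The norm is therefore multiplied by at most a constant smaller than one.

Let $\Gamma_0$ and $W_0$ be the contributions of a block to $\Gamma$ and $W$. The factor by which the block multiplies the norm, times $e^{-\Gamma_0-2W_0}$, is always at most one, also for incomplete blocks. On a favorable passage it is at most $1-c_0$, for a constant $c_0>0$. Indeed, either the preceding argument applies, or $\Gamma_0\ge1$, or $W_0\ge2\log(1+2\delta_0)$.

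There are at least $\tau/(\rho+1)-2$ complete blocks. Conditioning block by block, and summing over $m$ coordinate vectors, we obtain
$$E^w\big[\|\Pi\|e^{-\Gamma-2W}\big]\le m(1-\pi_0c_0)^{\tau/(\rho+1)-2}.$$
Finally, choose $\eta\in(0,1/2]$ with $(p+\eta)/(1-\eta)\le p'$. By (13),
$$\|\Pi\|^p\le\big(\|\Pi\|e^{-\Gamma-2W}\big)^\eta e^{\eta\Gamma+(p+\eta)W}.$$
Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)$ completes the proof. ∎

### 5.2 Proof of Theorem 1

For $T\in\{1,2,4,\dots\}$, let $\mathcal P_T(i,k)$ be the set of backward paths from $(i,k)$ that remain at nonnegative times and have at most $T/\mu$ steps and at most $T$ hops.

**Lemma 8.** Suppose that points $(l,t)$ are marked at random, and that each finite set $S$ is entirely marked with probability at most $(\mu q)^{|S|}$. Assume $\ell=\ell(q)\ge10$. Let $N_T$ be the largest number of marked points $(X_t,t)$, $t<k$, on a path in $\mathcal P_T(i,k)$. Then
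$$\mathbb E(N_T-10T/\ell)^+\le30\min\{1,T/\ell\}^2 .$$

**Proof.** We may assume $q>0$. Fix an integer $s\ge10T/\ell$ and put $r=\max\{1,T/s\}$, so that $r\le\min\{T,\ell/10\}$. We count the sets of $s$ points that lie on a common path.

There are at most $(er/\mu)^s$ choices of their times. The successive hop distances, starting from $i$, sum to at most $T$. Round them up to positive multiples $n_1r,\dots,n_sr$ of $r$. Then $\sum n_u\le2s$, which leaves at most $\binom{2s}s\le4^s$ choices. Given these, concavity of $\log V$ bounds the number of choices of sensors by $\prod_uV(n_ur)\le V(2r)^s$.

Since $V(2r)\le2rV(\ell)/\ell$ and $q=1/(\ell V(\ell))$,
$$P(N_T\ge s)\le\big(4erV(2r)q\big)^s\le\big(22\min\{T/\ell,1/10\}^2\big)^s .$$
Summing over $s$ proves the lemma. ∎

Fix $p\ge1$, and apply Lemma 7 with $p'=p+1$. Choose $\eta>0$ with $2\eta+e^{2\eta}-1\le c_1/2$. Let $\Omega_T(i,k)$ be the event that $\Gamma+p'W>\eta T$ on some path in $\mathcal P_T(i,k)$. We claim that, for suitable $s_0$ and $\mu^*$,
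$$P(\Omega_T(i,k))\le\epsilon_T,\qquad\sum_{T=1,2,4,\dots}\epsilon_T<\infty,\tag{14}$$
where $\epsilon_T$ does not depend on the member, on $i$ and $k$, or on $\mu\le\mu^*$.

*Bad cells.* A path in $\mathcal P_T(i,k)$ passes through a sequence of at most $4T$ cells, which we pad by repetition to length $4T$. Each cell has at most $2V(1)$ possible successors. By Lemma 6, the probability that some path has $\Gamma>\eta T/2$ is at most $(4V(1))^{4T}\pi^{\eta T/2}$. Fix $\pi$ so that this is at most $e^{-T}$. This also fixes $s_0$.

*Bursts.* For $x\ge0$, define
$$q_\mu(x)=\mu^{-1}P\big(\sqrt\mu Z>\max\{x,s_0\}\big),\qquad\ell_\mu(x)=\ell(q_\mu(x)),\qquad\mathcal I(\mu)=\int_0^\infty\frac{B'(x)}{\ell_\mu(x)}\,dx .$$
The function $z^2P(Z>z)$ is eventually nonincreasing, and it tends to zero because $\mathbb EZ^2<\infty$. Hence, for small $\mu$, $q_\mu$ decreases uniformly to zero as $\mu\downarrow0$. Also $q_\mu(x)\le P(Z>x)$ for all $x$ beyond a fixed point.

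By a change of variables, (6) says that $B'(x)/\ell(P(Z>x))$ is integrable. Dominated convergence gives $\mathcal I(\mu)\downarrow0$. Choose $\mu^*$ so small that the preceding statements apply, $\ell_{\mu^*}\ge10$, and $20\chi\mathcal I(\mu^*)\le\eta/(4p')$.

For a group, a lag $u$ and a level $x$, mark $(l,t)$ if $l$ belongs to the group and $\sqrt\mu\|\varepsilon^l_{t-u}\|>\max\{x,s_0\}$. Lemma 8 applies with $q=q_\mu(x)$. Denote the corresponding maximum by $N_T^{u,x}$.

Put $f_u(x)=2\log(1+2a_ux)$. By subadditivity of $\log(1+\cdot)$, every path in $\mathcal P_T(i,k)$ satisfies
$$W\le\sum_{\text{groups}}\sum_u\int_0^\infty N_T^{u,x}f_u'(x)\,dx .$$
Since $\sum_uf_u'(x)=2B'(2x)\le2B'(x)$, it follows that $\max W/T\le20\chi\mathcal I(\mu^*)+\Delta_T$, where $\Delta_T\ge0$ and
$$\mathbb E\Delta_T\le60\chi\int_0^\infty B'(x)\,\frac{\min\{1,T/\ell_{\mu^*}(x)\}^2}{T}\,dx .$$
The sum of $T^{-1}\min\{1,T/\ell\}^2$ over dyadic $T$ is at most $4/\ell$. These bounds therefore sum to at most $240\chi\mathcal I(\mu^*)$. Markov's inequality, applied to $\{\Delta_T>\eta/(4p')\}$, proves (14).

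*Conclusion.* Suppose that no $\Omega_T(i,k)$ with $T\ge T_0$ occurs, where $T_0$ is dyadic. For each realization of the walk, take the least dyadic $T\ge\max\{\tau+H,T_0\}$. This gives $\Gamma+p'W\le\eta(2\tau+2H+T_0)$. By (9) and Lemma 7,
$$Q_{i,p}(k,j)\le C_1e^{\eta T_0}e^{-c_1\mu(k-j)/2}\qquad\text{for all }0\le j\le k.\tag{15}$$
The exceptional probability is at most $\sum_{T\ge T_0}\epsilon_T$. With $p=1$, this proves property (ii).

For property (i), fix a member and $\mu$, and put $k_T=\lfloor T/\mu\rfloor$. By (14) and the Borel–Cantelli lemma, almost surely there is $T_0$ such that no $\Omega_T(i,k_T)$ occurs for any $i$ and $T\ge T_0$. Given a walk from $(i,k)$ to time $0$, choose $T$ as above. Prolong the walk by letting it rest at $i$ between times $k$ and $k_T$. The prolonged path lies in $\mathcal P_T(i,k_T)$, and prolonging does not decrease $\Gamma$ or $W$. So (15) holds with $j=0$ for all $i$ and $k$, which gives (i). ∎

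### 5.3 Proofs of Theorems 2 and 5

**Proof of Theorem 2.** Choose $p'>p$ and $p_1$ with $\chi p'<p_1<p^*$. Choose $c$ with $\mathbb Ee^{p_1B(cZ)}<\infty$.

Fix a path, and let $W'$ be the part of $W$ collected at the sensors of one group. Then $W'\le\sum_{l,t}f_{l,t}(\|\varepsilon_t^l\|)$, where $l$ runs over the group and
$$f_{l,t}(z)=1\{\sqrt\mu z>s_0\}\sum_{j\le u<k:\ X_u=l}2\log(1+2a_{u-t}\sqrt\mu z).$$
Each $f_{l,t}(z)$ is at most $B(2\sqrt\mu z)$, and their sum is at most $(k-j)B(2\sqrt\mu z)$. By (10) and convexity of the exponential,
$$\log\mathbb Ee^{p_1W'}\le\sum_{l,t}\mathbb E\big[e^{p_1f_{l,t}(Z)}-1\big]\le(k-j)\,\mathbb E\big[e^{p_1B(2\sqrt\mu Z)};\sqrt\mu Z>s_0\big].$$
Let $a_*=\max_ua_u$. If $2\sqrt\mu\le c$ and $\sqrt\mu z>s_0$, then
$$e^{B(2\sqrt\mu z)-B(cz)}\le\Big(\frac{1+2a_*\sqrt\mu z}{1+a_*cz}\Big)^2\le\mu\Big(\frac{s_0^{-1}+2a_*}{a_*c}\Big)^2 .$$
Hence $\log\mathbb Ee^{p_1W'}\le C(s_0)\mu^{p_1-1}\tau$, where $p_1>1$.

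Define $p_2$ by $1/p_2+\chi p'/p_1=1$. The path meets at most $\tau+H+2$ cells, so Lemma 6 gives
$$\mathbb Ee^{p_2\Gamma}\le(1+e^{p_2}\pi)^{\tau+H+2}.$$
Given $\eta>0$, choose $\pi$, then $s_0$, and then $\mu^*$ small. Hölder's inequality yields $\mathbb Ee^{\Gamma+p'W}\le e^{\eta(\tau+H+2)}$. For small $\eta$, (9) now gives
$$\mathbb E\,E^we^{\Gamma+p'W}\le Ce^{c_1\tau/4}.\tag{16}$$
Together with Lemma 7 and (8), this proves the $L_p$ bound. Property (i) follows by the Borel–Cantelli lemma.

The quantity $E^we^{\Gamma+p'W}$ is nondecreasing in $\tau$. Summing (16) over unit intervals of $\tau$ shows that $\sup_je^{-c_1\tau/2}E^we^{\Gamma+p'W}$ has uniformly bounded mean. So a bound of the form (15) holds outside an event of arbitrarily small probability. This proves (ii). ∎

**Proof of Theorem 5.** Both proofs above apply with $p=2$. For suitable $M_0$ and $c$, the event
$$\mathcal E=\{Q_{i,2}(k,j)\le M_0^2e^{-2c\mu(k-j)}\text{ for all }0\le j\le k\}$$
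has probability at least $1-\epsilon/2$. It depends only on the regressors. By (8) and the Cauchy–Schwarz inequality, any random vectors $z^l$ satisfy
$$\Big\|1_{\mathcal E}\sum_l\Psi_{il}(k,j)z^l\Big\|_{L_2}\le M_0e^{-c\mu(k-j)}\max_l\|z^l\|_{L_2}.$$
Applying this to each term of (3) gives
$$\|1_{\mathcal E}\tilde\theta_k^i\|_{L_2}\le C\big[e^{-c\mu k}e_0+(\mu\sigma+\gamma)/\mu\big].$$
In the martingale case the disturbance terms with different $j$ are orthogonal, so the last division by $\mu$ becomes a division by $\sqrt\mu$. Chebyshev's inequality finishes the proof. ∎

### 5.4 Proof of Theorem 3

By Khinchine's theorem (Feller (1971), Section V.9), a variable with a symmetric unimodal density has the law of $UY$, where $U$ is uniform on $[-1,1]$ and $Y>0$ is independent of $U$. Write $\varepsilon_t^i=U_t^iY_t^i$, with all factors independent. Since $Y\ge|UY|$, the variable $Y$ dominates $Z$ and $\mathbb E\log^-Y<\infty$.

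Let $\mathbb E_Y$ denote expectation conditional on all the $Y_t^i$. Put $x_k=\Psi(k,0)(1,\dots,1)^T$ and $\kappa=\mu\nu$.

**Lemma 9.** Let sensors $i$ and $l$ be at distance $r\ge0$ in a $w$-network. Let $t\ge0$ and $S\ge1$, with $a_{S-1}>0$. Then
$$\mathbb E_Y\log|x_{t+S+r}(l)|\ge\mathbb E_Y\log|x_t(i)|+\sum_{u<S}\log\frac{\mu a_u^2(Y_t^i)^2}{e^2}+r\log(\kappa w).\tag{17}$$

**Proof.** The variable $U_t^i$ does not affect $x_t$. For $k\ge t$ it enters $I-\mu G_k$ only through the $(i,i)$ entry. That entry is quadratic in $U_t^i$, with leading coefficient $-\mu a_{k-t}^2(Y_t^i)^2$.

Expand $x_{t+S+r}(l)$ as a sum over paths starting at time $t$. A path that visits $i$ needs at least $r$ further steps to reach $l$. It therefore uses the $(i,i)$ entry at most $S$ times. Equality holds only if it starts at $i$, remains there for $S$ steps, and then follows a shortest path to $l$. Thus $x_{t+S+r}(l)$ is a polynomial in $U_t^i$ of degree at most $2S$, with top coefficient
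$$x_t(i)\,\kappa^r\mathcal A^r(l,i)\prod_{u<S}\big(-\mu a_u^2(Y_t^i)^2\big).$$
Here $\mathcal A^r(l,i)\ge w^r$.

For every complex $z$ we have $\frac12\int_{-1}^1\log|u-z|\,du\ge-1$, the minimum being attained at $z=0$. Factor the polynomial, integrate over $U_t^i$, and then integrate over the other uniform variables. This gives (17). The positive parts are integrable because the regressors have finite variance. ∎

Call the passage from $(i,t)$ to $(l,t+S+r)$ a *move*. Its *reward* is the sum of the last two terms of (17). Along any chain of moves chosen as a function of the $Y$'s, the rewards add up. We construct a chain with a large reward per step.

Let $B_-(z)=2\sum_u\log^+(a_uz)$ and $C'=2e^{C_a}$. If exactly $J$ indices satisfy $a_uz\ge1$, then $\sum_{u\ge J}a_uz\le C_a(J+1)$. Using $1+a_uz\le2a_uz$ for $u<J$, we obtain
$$B(z)\le B_-(C'z)+C'.\tag{18}$$

**Part (a).** Let $c_Y=\mathbb E[\log^-Y\mid Y\le1]$, with $c_Y=0$ if $Y>1$ almost surely. Define
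$$C_0=\max\Big\{0,\ \log\frac{e^2}{\mu a_0^2},\ \log\frac1{\kappa w}\Big\},\qquad\lambda_1=2\lambda_0+C_0+4c_Y,$$
$$\lambda_2=2(\lambda_1+C_0),\qquad D=\max\{1,e^{1+\lambda_1/2}/\sqrt\mu\}.$$
We use two kinds of moves.

- An *idle move* has $S=1$. Its reward is at least $-C_0(1+r)-2\log^-Y_t^i$.
- A *burst move* has $S=\#\{u:a_uY_t^i>D\}\ge1$. Its reward is at least $B_-(Y_t^i/D)+\lambda_1S-C_0r$.

Set $C=C'D(\lambda_2+C')$. By (18) and concavity, $B_-(z/D)\ge B(z)/(C'D)-C'$. So (7) implies
$$\sum_{s\ge1}|\mathcal N(o,s-1)|\;P\big(B_-(Y/D)\ge\lambda_2s\big)\ge1.\tag{19}$$

Call a time $t$ *good* if there are $1\le s\le R$ and $l\in\mathcal N(o,s-1)$ with
$$B_-(Y_{t+s}^l/D)\ge\lambda_2s\qquad\text{and}\qquad Y^l_{t+s}\le R .$$
These events are independent for different pairs $(l,s)$. By (19), we can fix $R$ so large that their probabilities sum to at least $\log2$. Each time is then good with probability at least $1/2$.

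From $o$ at a good time $t$, we can make the following *trip*. Wait at $o$ and then travel to $l$, using idle moves, so as to arrive at time $t+s$. Then make a burst move that ends at $o$. The trip lasts at most $S+2s$ steps, which is bounded by some $R'$ because $s\le R$ and $Y^l_{t+s}\le R$. Apart from the $\log^-Y$ terms, its reward is at least
$$\lambda_2s+\lambda_1S-2C_0s=\lambda_1(S+2s).$$

Fix a horizon $T$ and start from $(o,0)$. Whenever no trip is in progress, begin one if the current time is good and at most $T-R'$, taking the first admissible pair $(l,s)$ in a fixed order. Otherwise make one idle move with $r=0$. A step outside the trips occurs at a time that is not good, or among the last $R'$ times. The expected number of such steps is at most $T/2+R'$.

Since $D\ge1\ge a_0$, this chain depends only on the variables $\max\{Y_t^i,1\}$. Given these variables, each of the at most $T$ terms $\log^-Y$ has conditional mean at most $c_Y$. Lemma 9 therefore gives
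$$\mathbb E\log|x_T(o)|\ge\lambda_1T-(\lambda_1+C_0)(T/2+R')-2c_YT=\lambda_0T-(\lambda_1+C_0)R' .$$
As $\|x_T\|\le\sqrt n\,\|\Psi(T,0)\|$, we conclude that $\lambda\ge\lambda_0$.

**Part (b).** Given $\lambda_0>0$, define the constants as above with $w=1$. A hop in the complete graph then costs an additional $\log n$. Call $t$ good if some sensor $l$ has
$$B_-(Y^l_{t+2}/D)\ge\log n+\lambda_2\qquad\text{and}\qquad Y^l_{t+2}\le R .$$
A trip now reaches $l$ from the current sensor in two steps, with at most one hop. It then makes a burst move with $r=0$ and does not return. Apart from the $\log^-Y$ terms, its reward is at least $\lambda_1(S+2)$. The same argument gives $\lambda\ge\lambda_0$ whenever
$$nP\big(B_-(Z/D)\ge\log n+\lambda_2\big)\ge1.\tag{20}$$

Take $p\in(p^*,1)$ and $c=1/(C'D)$. By the definition of $p^*$, there are arbitrarily large $x$ with $P(B(cZ)\ge x)\ge e^{-px}$. For such an $x$, let $n=\lceil e^{px}\rceil$. When $x$ is large, $x-C'\ge\log n+\lambda_2$, so (18) gives (20). ∎

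*Remark 7.* The proof is quantitative. For $\lambda_0=1$ and $\mu\le1/2$, both $\lambda_2$ and $\log D$ are $O(\log(1/\mu))$. Consider the second row of Corollary 4 on $w$-networks of diameter $O(\log n)$. For a small $c>0$ and large $n$, innovations of order $n^{1/\alpha}$ give (19) whenever $n^{-c}\le\mu\le1/2$. All these gains are therefore unstable.

*Remark 8.* Theorem 3(a) also holds for adapt-then-combine diffusion, $x_{k+1}=\mathcal A(I-\mu F_k)x_k$, provided that $\mathcal A(i,i)\ge w$. If $l$ equals or neighbors $i$, the top coefficient of $x_{t+S}(l)$ in $U_t^i$ is
$$x_t(i)\,\mathcal A(l,i)\,\mathcal A(i,i)^{S-1}\prod_{u<S}\big(-\mu a_u^2(Y_t^i)^2\big).$$
So the move from $(i,t)$ to $(l,t+S)$ satisfies (17) with $r=0$ and $\mu w$ in place of $\mu$. Travel is carried out by moves with $S=1$, and the rest of the proof is unchanged.

## 6. CONCLUDING REMARKS

For the linear regressor processes considered here, cooperative information and finite variance do not by themselves give a gain that works at every network size. The volume growth of the graph must also be slow relative to the tail of the bursts. In the scalar i.i.d. model with power tails and power memory, this yields an exact critical dimension for grids. The following questions are not settled here.

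- Can the logarithmic gap in Remark 5 be closed? The borderline cases $g=1/2$, $g=b\beta$ and $\alpha=2J_0$ of Corollary 4 are also open.
- What is the exact order in $n$ of the largest safe gain in the divergent regime?
- Which test is sufficient for diffusion with fixed combination weights? Theorem 1 uses the fact that the consensus gain in (2) is proportional to $\mu$.
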